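\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bv}{\mathbf{v}}

\title{\bf Utilitarian Distortion with Predictions, Profile by Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic voting and matching mechanisms that receive the rankings of agents with unit-sum values, together with an unreliable prediction of those values. Filos-Ratsikas, Kalantzis and Voudouris showed that, in one-sided matching, using the prediction costs nothing asymptotically in worst-case distortion. We ask what it costs when the mechanism is compared with the best ordinal outcome \emph{for the same rankings}. With $n$ agents and fully predicted values, a mechanism that is optimal under accurate predictions must lose a factor of $\Omega(n^2)$ in this comparison, and we determine the whole tradeoff up to constants. If only a constant factor may be lost and the top $k$ values of each agent are predicted, the best consistency is
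\[
\Theta\big(\max\{\sqrt n,\ n/k,\ \min\{n^{2/3},(n/k)^2\}\}\big).
\]
Thus the known bound of $O(n/k)$ survives only for $k=O(n^{1/3})$, and $n^{2/3}$ predicted values are asymptotically no better than $n^{1/3}$. For voting with $m$ candidates, in contrast, the known tradeoff holds on every profile: for $\lambda\in[1,m]$, consistency $\lambda m+1$ costs a factor of $\Theta(m/\lambda)$.
\end{abstract}

\section{Introduction}

Rankings reveal only part of what agents think about the available outcomes. The \emph{distortion} of a mechanism \citep{PR06,BCH15} measures how much social welfare it may lose by relying on rankings in place of numerical values. For deterministic mechanisms and unit-sum values, the best worst-case distortion is $\Theta(m^2)$ when electing one of $m$ candidates \citep{CP11,CNPS17}, and $\Theta(n^2)$ when matching $n$ agents to $n$ items \citep{ABFV22}.

Filos-Ratsikas, Kalantzis and Voudouris \citep{FKV25} gave the mechanism a prediction of the values as well. Following the learning-augmented framework \citep{LV21}, they measured the distortion under accurate predictions (\emph{consistency}) and under arbitrary ones (\emph{robustness}). For voting they obtained consistency $\lambda m$ with robustness $m^3/\lambda$, for any $\lambda\in[1,m]$. For matching they found no conflict between the two goals. Robustness $n^2$ is compatible with consistency $1$ if all values are predicted, and with consistency $O(n/k)$ if the top $k$ values of each agent are. These bounds are asymptotically tight.

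A robustness of $n^2$, however, holds for every matching that gives one agent her favorite item. It cannot be improved because \emph{some} rankings admit nothing better. But the mechanism sees the rankings, and those in front of it may admit a matching of constant distortion. A designer who is deciding whether to use a prediction needs to know how much of that guarantee is at risk. This leads to our question:
\begin{quote}
What consistency can a mechanism achieve if, on every ordinal profile and for every prediction, its distortion must stay close to the best distortion possible on that profile?
\end{quote}

\subsection{Our Contribution}

A mechanism has \emph{relative robustness} at most $\rho$ if the distortion of its outcome on each ordinal profile is at most $\rho$ times that of the best outcome for the profile, whatever the prediction. Values are unit-sum throughout, and mechanisms are deterministic except in Section~\ref{sec:conclusion}.

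For \emph{voting}, the tradeoff of \citep{FKV25} extends to this benchmark. For $\lambda\in[1,m]$ we achieve consistency $\lambda m+1$ and relative robustness $10m/\lambda$, using only predicted top values. This is asymptotically optimal even with full predictions. Every profile has a candidate of distortion $O(m^2)$, so our bound implies the earlier robustness of $O(m^3/\lambda)$.

Our main results concern \emph{matching}, where the guarantees of \citep{FKV25} do not extend. Let $R(\alpha,k)$ be the least relative robustness compatible with consistency $\alpha$ when the top $k$ values of each agent are predicted. Earlier work gives an upper bound of $n^2$ and no nontrivial lower bound. We prove the following.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}\hline
Prediction & Consistency $\alpha$ & $R(\alpha,k)$\\\hline
full & $1\le\alpha\le1+1/n$ & $\Theta(n^2)$\\
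full & $\alpha=1+\varepsilon$, with $1/n\le\varepsilon\le1$ & $\Theta\big(\frac{n}{\varepsilon\log(2+\varepsilon n)}\big)$\\
full & $\alpha\ge2$ & $\Theta\big(1+\frac{n}{\alpha(\alpha+\log n)}\big)$\\
top $k$ & $\alpha\ge50(n/k)^2$ & $\Theta\big(1+\frac{n}{\alpha(\alpha+\log n)}\big)$\\
top $k$ & $50n/k\le\alpha\le(n/k)^2/16$ & $\Theta\big(1+\frac{n}{\alpha(\sqrt\alpha+\log n)}\big)$\\\hline
\end{tabular}
\end{center}
Consistency $o(n/k)$ is impossible \citep{FKV25}, so for truncated predictions the table omits only constant-factor windows around $n/k$ and $(n/k)^2$. The second window contains a jump. If $k=n^\gamma$ for a fixed $\gamma\in(2/3,1)$, relaxing the consistency by a constant factor takes $R$ from $\Theta(k^3/n^2)$ down to $\Theta(1+k^4/n^3)$.

In particular, we determine the best consistency under a sufficiently large constant bound on the relative robustness.
\begin{center}
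\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}\hline
$k$ & $[1,n^{1/3}]$ & $[n^{1/3},n^{2/3}]$ & $[n^{2/3},n^{3/4}]$ & $[n^{3/4},n]$\\
Consistency & $\Theta(n/k)$ & $\Theta(n^{2/3})$ & $\Theta(n^2/k^2)$ & $\Theta(\sqrt n)$\\\hline
\end{tabular}
\end{center}
Longer predictions therefore help in two separate ranges of $k$, and are useless in the other two.

Finally, we show that randomization removes the conflict. The best consistency of a randomized matching mechanism with top-$k$ predictions is $\Theta(\sqrt{n/k})$, and it is attainable within a factor $4$ of the best lottery on every profile.

\subsection{Related Work and Discussion}

The closest work is \citep{FKV25}, whose model we adopt. We also borrow four of its tools: the voting rule that maximizes predicted first-place welfare, a trading cycle that secures one top item, the division of a matching into small groups, and the pairing of agents in its lower bound for truncated predictions. Our benchmark is stricter, so our lower bounds do not contradict its theorems. Metric distortion with predictions has been studied for voting \citep{BFGT24} and for matching on the line \citep{HR26}, in both cases with robustness taken in the worst case over profiles.

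Optimizing distortion separately on each profile goes back to Boutilier et al.\ \citep{BCH15}; see also \citep{CNPS17,EFLS24,GKV25}. These works have no predictions. The voting case of Lemma~\ref{lem:formula} is essentially due to \citep{BCH15,CNPS17}, and the matching case has the same proof. In online optimization it is common to protect a prediction-based algorithm by comparing it with a baseline on the same input, as in \citep{MNS12}. Our difficulty is that a single matching must serve both purposes, and displacing a few agents from a good matching can ruin its distortion.

Another line of work gives the mechanism reliable value queries \citep{ABFV21,ABFV22,ES25,AFV26}. There the mechanism chooses which values it sees, and it need not guard against wrong answers.

\section{Preliminaries}

There are $n$ agents and $m$ alternatives. In \emph{voting}, the alternatives are $m\ge3$ candidates and an outcome is one of them. In \emph{one-sided matching}, they are $m=n\ge2$ items and an outcome is a perfect matching. We write $z(i)$ for the alternative that agent $i$ gets in outcome $z$; in voting, $z(i)=z$.

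Each agent has a strict ranking $\succ_i$, and $r_i(x)$ is the position of $x$ in it. A valuation profile $\bv$ is \emph{consistent} with the ordinal profile $\succ$ if every $v_i$ is nonnegative, sums to $1$, and satisfies $v_i(x)\ge v_i(y)$ whenever $x\succ_i y$. In particular, $v_i(x)\le1/r_i(x)$. Let $\SW(z|\bv)=\sum_iv_i(z(i))$ and $\OPT(\bv)=\max_z\SW(z|\bv)$. We omit $\bv$ when it is clear.

\subsection{Distortion on a Profile}

The distortion of an outcome $z$ on $\succ$ is
\[
\dist_\succ(z)=\sup_{\bv\text{ consistent with }\succ}\frac{\OPT(\bv)}{\SW(z|\bv)},
\]
and $D(\succ)=\min_z\dist_\succ(z)$. Let $T(z)$ be the number of agents who get their top alternative in $z$. Define the \emph{harmonic envy} of $z$ as
\[
H(z)=\max_{z'}\sum_{i:\,z'(i)\succ_i z(i)}\frac1{r_i(z'(i))}.
\]
Either everyone gets her top alternative and $H(z)=0$, or $1\le H(z)\le n$.

\begin{lemma}\label{lem:formula}
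For every outcome $z$ and every consistent $\bv$, we have $\OPT\le\SW(z)+H(z)$. Moreover, $\dist_\succ(z)=1+mH(z)/T(z)$, which is infinite if $T(z)=0$.
\end{lemma}

\begin{proof}
The first claim follows from $v_i(x)\le1/r_i(x)$. Since $\SW(z)\ge T(z)/m$, it gives the upper bound on the distortion. For the lower bound, let $z'$ attain $H(z)$. Agents who get their top alternative in $z$ value all alternatives equally. An agent who prefers $z'(i)$ to $z(i)$ spreads her value evenly over her first $r_i(z'(i))$ positions. Everyone else has value $1$ for her top alternative. Then $\SW(z)=T(z)/m$ and $\SW(z')\ge T(z)/m+H(z)$.
\end{proof}

\subsection{Mechanisms with Predictions}

A \emph{$k$-truncated prediction} $p$ lists the values in the first $k$ positions of every agent, for some valuation profile consistent with $\succ$. It is \emph{full} if $k=m$, and \emph{accurate} if it agrees with the true values. A mechanism $\mathcal M$ maps $(\succ,p)$ to an outcome. Its \emph{consistency} is the supremum of $\OPT(\bv)/\SW(\mathcal M(\succ,p)|\bv)$ over all inputs and all consistent $\bv$ for which $p$ is accurate. Its \emph{relative robustness} is
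\[
\sup_{\succ,\,p}\ \frac{\dist_\succ(\mathcal M(\succ,p))}{D(\succ)}\ \ge\ 1.
\]
We drop the subscript $\succ$ from now on.

\section{Voting with Predictions}

Our mechanism keeps the best ordinal candidate if the predicted top values certify that this candidate is good enough. Otherwise it switches to the first-place welfare rule of \citep{FKV25}. The point of the analysis is that a failed certificate also limits the damage of switching.

\begin{mechanism}\label{mech:voting}
The input is $\succ$, a predicted top value $t_i$ for each voter $i$, and $\lambda\in[1,m]$.
\begin{enumerate}
\item Let $x$ be a candidate with $\dist(x)=D(\succ)$.
\item Let $S=\sum_it_i$, $U=\min\{S,H(x)\}$ and $Q=\{i:(r_i(x)-1)t_i\le1/2\}$.
\item If $|Q|\ge2U/\lambda$, return $x$. Otherwise return a candidate $w$ maximizing $\sum_{i:\,r_i(w)=1}t_i$.
\end{enumerate}
\end{mechanism}

\begin{theorem}
For every $\lambda\in[1,m]$, Mechanism~\ref{mech:voting} has consistency at most $\lambda m+1$ and relative robustness at most $10m/\lambda$.
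\end{theorem}

\begin{proof}
Suppose the prediction is accurate. Then $\OPT\le S$, so Lemma~\ref{lem:formula} gives $\OPT\le\SW(x)+U$. A voter in $Q$ has total value at most $1/2$ above $x$, and hence value at least $1/(2m)$ for $x$. If $x$ is returned, then $\SW(x)\ge|Q|/(2m)\ge U/(\lambda m)$. If $w$ is returned, then $\SW(w)\ge S/m\ge\OPT/m$. This proves the consistency bound.

For relative robustness, we may assume that $w$ is returned. Then $|Q|<2U/\lambda\le2S$, and in particular $U>0$. Every $i\notin Q$ has $1/r_i(x)<2t_i$, so
\[
\sum_i\frac1{r_i(x)}\le|Q|+2S\le4S.
\]
For any candidate $y$, splitting the voters according to whether they prefer $y$ to $x$ gives $\sum_i1/r_i(y)\le H(x)+4S$. Hence $H(w)\le H(x)+4S$. Also $T(w)\ge S/m$ because $t_i\le1$, and $T(x)\le|Q|$ by the definition of $Q$. Lemma~\ref{lem:formula} now yields
\[
\dist(w)-1\le m^2\Big(\frac{H(x)}S+4\Big)\le\frac{5m^2H(x)}U,
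\qquad
\dist(x)-1\ge\frac{\lambda mH(x)}{2U}.
\]
Since $10m/\lambda\ge1$, it follows that $\dist(w)\le(10m/\lambda)\dist(x)$.
\end{proof}

Asymptotic tightness can be deduced from \citep[Theorem 3.6]{FKV25}. The following short proof locates the loss on a profile with $D(\succ)=O(\alpha)$.

\begin{theorem}
Even with full predictions, a voting mechanism with consistency at most $\alpha$ has relative robustness at least $\frac{m(m-2)}{2(\alpha+2)}$.
\end{theorem}

\begin{proof}
The candidates are $x,c_1,\dots,c_{m-1}$. For each $j$, there are $\lceil\alpha\rceil$ voters who rank $c_j$ first and $x$ second, with predicted value $1$ for $c_j$. Another $m$ voters rank $x$ first and have uniform predicted values. The predicted welfare is $1$ for $x$ and $\lceil\alpha\rceil+1$ for each $c_j$, so the mechanism returns some $c_j$. By Lemma~\ref{lem:formula}, $\dist(x)=1+\lceil\alpha\rceil\le\alpha+2$. On the other hand, $T(c_j)=\lceil\alpha\rceil$ and $H(c_j)\ge(m-2)\lceil\alpha\rceil/2$, so $\dist(c_j)\ge m(m-2)/2$.
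\end{proof}

\section{One-sided Matching with Predictions}

Our mechanisms modify a \emph{baseline} matching $\nu$ with $\dist(\nu)=D(\succ)$. If $H(\nu)=0$, then $\nu$ is always optimal and they return it. Otherwise, Lemma~\ref{lem:formula} shows that every matching $\mu$ satisfies
\begin{equation}\label{eq:ratio}
\frac{\dist(\mu)}{\dist(\nu)}\le\max\Big\{1,\ \frac{H(\mu)}{H(\nu)}\cdot\frac{T(\nu)}{T(\mu)}\Big\}.
\end{equation}
The constructions work for any baseline with $T(\nu)\ge1$, with guarantees relative to $\dist(\nu)$. They take polynomial time given $\nu$. We make no claim about the time needed to find the best baseline.

Call an agent--item edge $(i,x)$ \emph{improving} if $x\succ_i\nu(i)$. Then $H(\nu)$ is the largest sum of $1/r_i(x)$ over a partial matching of improving edges.

To \emph{complete} a partial matching, first extend it arbitrarily to a perfect one. If nobody has her top item, let each agent point to the holder of her top item, and trade along a cycle, as in \citep[Lemma 4.1]{FKV25}. Completion harms no matched agent and ensures $T\ge1$.

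\begin{lemma}\label{lem:envy}
Let $h=H(\nu)\ge1$.
\begin{enumerate}
\item[(i)] If all agents outside a set $A$ weakly prefer $\mu$ to $\nu$, then $H(\mu)\le h+\sum_{i\in A}1/r_i(\nu(i))$.
\item[(ii)] A partial matching of improving edges has at most $2he^h$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), an edge $(i,x)$ with $x\succ_i\mu(i)$ is either improving, or has $i\in A$ and $r_i(x)\ge r_i(\nu(i))$.

For (ii), let $q=\lfloor e^h\rfloor$. Suppose $q$ agents have $r_i(\nu(i))>q$. We can greedily give them distinct items so that the $j$-th receives one of her top $j$. These edges are improving, so $h\ge\sum_{j\le q}1/j>\ln(q+1)>h$, a contradiction. Thus there are fewer than $q$ such agents. An improving edge of any other agent has $1/r_i(x)\ge1/q$, so a matching contains at most $qh$ of those edges. The total is at most $q(1+h)\le2he^h$.
\end{proof}

\subsection{Predicting the Valuation Profile}

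We begin with consistency close to $1$. The mechanism moves from the baseline towards the predicted optimum, but cuts long chains of displaced agents.

\begin{theorem}\label{thm:eps-upper}
For every $\varepsilon\in[1/n,1]$, there is a mechanism with full predictions that has consistency at most $1+\varepsilon$ and relative robustness $O\big(\frac n{\varepsilon\log(2+\varepsilon n)}\big)$.
\end{theorem}

\begin{proof}
Let $h=H(\nu)\ge1$ and $\ell=\lceil4/\varepsilon\rceil$. All welfare in this proof is predicted welfare. Let $\mu^*$ be optimal, and let $I$ be the set of agents who strictly prefer $\mu^*$ to $\nu$. By Lemma~\ref{lem:envy}(ii), $|I|\le2he^h$. Define a permutation $\pi$ of the agents by $\nu(\pi(i))=\mu^*(i)$. The \emph{depth} of $i$ is the least $j\ge0$ with $i\in\pi^j(I)$, or $\infty$ if there is none. At most $|I|$ agents have any given finite depth.

Choose $q\in\{1,\dots,\ell\}$ so that the agents of depth $q$ contribute at most $\OPT/\ell$ to $\mu^*$. Match the agents of smaller depth as in $\mu^*$, and those of larger depth as in $\nu$. This is a partial matching, since the depth of $\pi(i)$ exceeds that of $i$ by at most one. The agents of larger depth are not in $I$, so its welfare is at least $(1-1/\ell)\OPT$.

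Next, divide the agents who have their top item in $\nu$ into $\ell$ groups of size at least $\lfloor T(\nu)/\ell\rfloor$. For some group, the $\nu$-items of its members contribute at most $\OPT/\ell$ to the partial matching. Give these items back to the members, who lose nothing by the change, and complete the result to a matching $\mu$. Then $\SW(\mu)\ge(1-2/\ell)\OPT\ge\OPT/(1+\varepsilon)$.

We have $T(\mu)\ge\max\{1,\lfloor T(\nu)/\ell\rfloor\}\ge T(\nu)/(2\ell)$. Only agents of depth at most $q$ can be worse off than in $\nu$, so $H(\mu)\le\min\{n,\ h+(\ell+1)|I|\}$. By \eqref{eq:ratio},
\[
\frac{\dist(\mu)}{\dist(\nu)}\le2\ell\cdot\min\Big\{\frac nh,\ 1+2(\ell+1)e^h\Big\}.
\]
Put $y=2+\varepsilon n\le3\varepsilon n$. If $h\ge\frac12\ln y$, the first term gives the claim. Otherwise the second gives $O(\sqrt y/\varepsilon^2)=O(n/(\varepsilon\sqrt y))$, which suffices.
\end{proof}

Two of our lower bounds use the following profiles. In a \emph{$(K,s)$-profile}, where $2\le s\le K+1\le n$, there are $K$ \emph{owners} with distinct top items $x_1,\dots,x_K$. The other agents are \emph{challengers}, and their rankings all begin with $x_1,\dots,x_{s-1}$ in this order.

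\begin{lemma}\label{lem:owners}
If a matching $\mu$ on a $(K,s)$-profile gives $d$ of the items $x_1,\dots,x_K$ to challengers, then $\dist(\mu)/D(\succ)\ge d/(2+\ln n+n/s)$.
\end{lemma}

\begin{proof}
Only $K$ items are ever ranked first, so $T(\mu)\le K$. The displaced owners show that $H(\mu)\ge d$. Hence $\dist(\mu)\ge nd/K$.

Let $\nu$ give every owner her top item. Only challengers have improving edges. Such an edge contributes $1/j$ if its item is $x_j$ with $j<s$, and at most $1/s$ otherwise. Hence $H(\nu)\le1+\ln n+n/s$, and $D(\succ)\le(n/K)(2+\ln n+n/s)$.
\end{proof}

\begin{theorem}\label{thm:full-lower}
Even with full predictions, a matching mechanism with consistency at most $\alpha$ has relative robustness $\Omega\big(\frac n{\alpha(\alpha+\log n)}\big)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large and $\alpha\le\sqrt n$, as the claim is otherwise trivial. Take a $(K,s)$-profile with $K=\lfloor n/2\rfloor$ and $s=\lfloor n/(8\alpha)\rfloor$. Each challenger has one of $x_s,\dots,x_K$ in position $s$, and each of these items appears there for some challenger. Owners have uniform values, and challengers have value $1/s$ for each of their top $s$ items. The prediction is accurate.

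Giving $x_s,\dots,x_K$ to suitable challengers shows that $\OPT\ge(K-s+1)/s\ge3n/(8s)$. If the mechanism gives $d$ of the items $x_1,\dots,x_K$ to challengers, its welfare is at most $1/2+d/s$. Consistency therefore requires
\[
d\ge\frac{3n}{8\alpha}-\frac s2\ge\frac n{4\alpha}.
\]
Since $n/s\le16\alpha$, Lemma~\ref{lem:owners} completes the proof.
\end{proof}

Near-perfect consistency costs more. It can force the mechanism to increase $H$ and decrease $T$ at the same time.

\begin{theorem}\label{thm:eps-lower}
For every $\varepsilon\in[1/n,1]$, a matching mechanism with full predictions and consistency at most $1+\varepsilon$ has relative robustness $\Omega\big(\frac n{\varepsilon\log(2+\varepsilon n)}\big)$.
\end{theorem}

\begin{proof}
For $\varepsilon>1/20$ this follows from Theorem~\ref{thm:full-lower}. Otherwise let $\ell=\lfloor1/(20\varepsilon)\rfloor\ge1/(40\varepsilon)$ and $u=\lceil8\varepsilon n\rceil\le9\varepsilon n$. Then $(u+1)(\ell+1)\le n$ and $n/5\le u\ell\le n/2$.

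There are \emph{chains} $j=0,\dots,u$. Chain $j$ has items $x_{j,0},\dots,x_{j,\ell}$ and agents $(j,0),\dots,(j,\ell)$. Each remaining agent has a private remaining item. Every agent has a list of \emph{liked} items, with which her ranking begins, and a \emph{bonus}. In the following table, $j,q\ge1$.
\begin{center}
\begin{tabular}{lll}\hline
Agent & Liked items, in order & Bonus\\\hline
$(0,0)$ & $x_{0,0}$ & $1$\\
$(0,q)$ & $x_{0,q-1},\ x_{0,q}$ & $1/(2\ell)$\\
$(j,0)$ & $x_{1,0},\ x_{2,0},\dots,x_{u,0}$ & $1/u$\\
$(j,q)$ & $x_{0,0},\ x_{j,q-1},\ x_{j,q}$ & $1/n$\\
remaining & $x_{0,0}$, her private item & $0$\\\hline
\end{tabular}
\end{center}
The predicted value of agent $i$ for an item is $c_i$, plus her bonus if she likes it. The constant $c_i\in[0,1/n]$ is fixed by the unit-sum condition.

Matching each $(j,q)$ to $x_{j,q}$, for all $j,q\ge0$, collects every bonus. This matching is optimal and has welfare at most $4$. The output $\mu$ of the mechanism can therefore miss bonuses of total size at most $4\varepsilon$.

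Every bonus in chain $0$ exceeds $4\varepsilon$. So $(0,0)$ gets $x_{0,0}$ and, by induction, $(0,q)$ gets $x_{0,q}$. Apart from $(0,0)$, only the holder of $x_{1,0}$ can have her top item. Thus $T(\mu)\le2$.

In the other chains every bonus is at least $1/n$, so at most $4\varepsilon n\le u/2$ of their agents miss their bonus. Call chain $j\ge1$ \emph{intact} if $x_{j,0}$ goes to one of $(1,0),\dots,(u,0)$ and all of $(j,1),\dots,(j,\ell)$ collect their bonuses. The number of chains violating the first condition equals the number of agents among $(1,0),\dots,(u,0)$ who miss their bonus. Hence at least $u/2$ chains are intact. In an intact chain, induction shows that $(j,q)$ gets $x_{j,q}$ for every $q\ge1$, although she ranks $x_{j,q-1}$ second. Thus $H(\mu)\ge u\ell/4\ge n/20$, and $\dist(\mu)\ge n^2/40$.

Now let $\nu$ match, in every chain, $(j,0)$ to $x_{j,\ell}$ and $(j,q)$ to $x_{j,q-1}$ for $q\ge1$. The remaining agents get their private items. Then $T(\nu)\ge\ell$. In a matching of improving edges, those at item $x_{0,0}$ or agent $(0,0)$ contribute at most $2$. All others belong to $(1,0),\dots,(u,0)$. They contribute at most $1+\ln u$ on liked items and at most $1$ on other items. Hence $H(\nu)\le4+\ln u$ and $D(\succ)\le n(5+\ln u)/\ell$. The relative robustness is at least $n\ell/(40(5+\ln u))$, as required.
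\end{proof}

Taking $\varepsilon=1/n$, every mechanism with consistency at most $1+1/n$ has distortion $\Omega(n^2)$ on a profile with $D(\succ)=O(1)$. The matching upper bound of $n^2$, with consistency $1$, is \citep[Theorem 4.3]{FKV25}.

\subsection{Predicting a Truncated Valuation Profile}

We now consider $k$-truncated predictions for any $k\le n$. We need two tools. The first inserts a partial matching $M$ into the baseline. Let $A(M)$ be the set of agents $i$ such that $M$ uses $i$ or $\nu(i)$, so that $|A(M)|\le2|M|$.

\begin{lemma}\label{lem:insert}
Given a partial matching $M$ with nonnegative edge weights of total $W$, we can compute a matching $\mu=\nu\oplus M$ such that:
\begin{enumerate}
\item[(i)] $\SW(\mu)\ge W/3$ whenever each edge of $M$ has true value at least its weight;
\item[(ii)] all agents outside $A(M)$ weakly prefer $\mu$ to $\nu$;
\item[(iii)] $T(\mu)\ge T(\nu)/5$.
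\end{enumerate}
\end{lemma}

\begin{proof}
Divide the agents who have their top item in $\nu$ into three groups of size at least $\lfloor T(\nu)/3\rfloor$. An edge \emph{touches} a group if it uses a member or the $\nu$-item of a member. Each edge touches at most two groups. So for some group, the set $M'\subseteq M$ of edges not touching it has weight at least $W/3$. Take $M'$, keep $\nu$ outside $A(M')$, and complete. This gives (i) and (ii). The chosen group keeps its items, so $T(\mu)\ge\max\{1,\lfloor T(\nu)/3\rfloor\}\ge T(\nu)/5$.
\end{proof}

The second tool adapts the grouping argument of \citep[Theorem 4.4]{FKV25}. Call $(i,x)$ \emph{visible} if $r_i(x)\le k$, and weight visible edges by their predicted values. A partial matching $M$ \emph{avoids} a set $P$ of agents if $A(M)\cap P=\varnothing$. Let $M_b^P$ be a heaviest matching of at most $b$ visible edges that avoids $P$, and let $W_b^P$ be its weight. We omit $P$ when it is empty.

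\begin{lemma}\label{lem:cover}
Suppose the prediction is accurate and a partial matching $Q$ avoids $P$. If all edges of $Q$ are visible, or if $|P|+b\le k$, then the total value of $Q$ is at most $\lceil|Q|/b\rceil\,W_b^P$.
\end{lemma}

\begin{proof}
Divide $Q$ into $\lceil|Q|/b\rceil$ groups of at most $b$ edges. If a group has an invisible edge $(i,x)$, then $|P|+b\le k$. So one of the top $k$ items of $i$ is neither in $\nu(P)$ nor used by the group. Replacing $x$ by that item does not decrease the value. Repeating this makes each group visible, and then its value is at most $W_b^P$.
\end{proof}

Inserting $M_t$ with $t=\lceil n/a\rceil\le k$ gives consistency $O(a)$ and adds at most $2t$ to the harmonic envy. This is affordable when $H(\nu)$ is large. When $H(\nu)$ is small, the baseline is within a small additive term of the optimum, and we try a smaller insertion. If that is too light, almost all agents must have spread-out values. Then either the baseline is already good, or few agents hold items that they rank highly, and we can work around those agents.

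\begin{mechanism}\label{mech:matching}
The input is $\succ$, a $k$-truncated prediction, and $a\in[n/k,n]$. Let $\nu$ be the baseline and $h=H(\nu)$; if $h=0$, return $\nu$. Put $t=\lceil n/a\rceil$. Put $L=a$ if $a\ge(n/k)^2$, and $L=\sqrt a$ otherwise.
\begin{enumerate}
\item If $h\le\frac12\ln n$, return $\nu\oplus M_b$ for $b=\min\{t,\lceil2h\sqrt n/a\rceil\}$.
\item If $h>L/8$, return $\nu\oplus M_t$.
\item Put $K=nh/a$, $b=\lceil K/L\rceil$, $s=\lceil n/(2L)\rceil$ and $P=\{i:r_i(\nu(i))\le s\}$. If $W_b\ge h/a$, return $\nu\oplus M_b$.
\item If $|P|\ge2K$, return $\nu$.
\item Call an agent \emph{flat} if her top $b$ predicted values sum to less than $h/a$. If $a<(n/k)^2$, choose a matching $M$ that avoids $P$ and gives $\lceil K\rceil$ flat agents one of their top $s$ items each. Give its edges weight $1/(2n)$ and return $\nu\oplus M$.
\item Return $\nu\oplus M$, where $M$ is the heavier of $M_b$ and $M_t^P$.
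\end{enumerate}
\end{mechanism}

Note that $t\le k$, $t\le2n/a$ and $\lceil n/t\rceil\le\lceil a\rceil\le2a$. From Step 3 onwards we have $1\le h\le L/8\le a/8$, and therefore
\begin{equation}\label{eq:params}
a\ge8,\qquad 1\le K\le n/8,\qquad b-1<K/L\le n/(8a),\qquad b\le t.
\end{equation}

\begin{lemma}\label{lem:flat}
Suppose Mechanism~\ref{mech:matching} reaches Step 4.
\begin{enumerate}
\item[(i)] At most $b-1<K$ agents are not flat.
\item[(ii)] If the prediction is accurate, a flat agent has value at least $1/(2n)$ for each of her top $s$ items.
\item[(iii)] If $|P|<2K$ and $a<(n/k)^2$, then $4K\le s$ and the matching in Step 5 exists.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), suppose $b$ agents are not flat, and join each to her top $b$ items. These edges are visible and have total weight at least $bh/a$. They form a bipartite graph of maximum degree $b$, which splits into $b$ matchings by K\H{o}nig's edge-coloring theorem. Each has at most $b$ edges, so $W_b\ge h/a$. The mechanism would then have stopped at Step 3.

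For (ii), consider the total value of a flat agent for her top $s-1$ items. If $s-1\le b$, it is less than $h/a\le1/8$. Otherwise, since values are nonincreasing, it is at most
\[
\frac{s-1}b\cdot\frac ha\le\frac n{2L}\cdot\frac LK\cdot\frac ha=\frac12.
\]
The other items carry value at least $1/2$, so the one in position $s$ has value at least $1/(2n)$.

For (iii), we have $L=\sqrt a$, so $K=nh/L^2\le n/(8L)\le s/4$. At least $n-3K\ge\lceil K\rceil$ flat agents lie outside $P$. Since $|P|+\lceil K\rceil\le4K\le s$, we can greedily give $\lceil K\rceil$ of them distinct top-$s$ items outside $\nu(P)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k\le n$ and $a\in[n/k,n]$, Mechanism~\ref{mech:matching} has consistency at most $50a$ and relative robustness at most
\[
45+\frac{160\,n}{a\max\{L,\ln n\}},
\]
where $L=a$ if $a\ge(n/k)^2$, and $L=\sqrt a$ otherwise.
\end{theorem}

\begin{proof}
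Assume $h\ge1$. Let $\mu$ be the output and put $\Lambda=\max\{L,\ln n\}$.

\medskip\noindent\textbf{Relative robustness.}
By \eqref{eq:ratio} and Lemma~\ref{lem:insert}(iii), it suffices to prove $H(\mu)/h\le9+32n/(a\Lambda)$. By Lemma~\ref{lem:envy}(i), inserting $M$ adds at most $2|M|$ to the harmonic envy. It adds at most $2|M|/s$ if $M$ avoids $P$.
\begin{itemize}
\item In Step 1, $H(\mu)/h\le3+4\sqrt n/a$. If $\Lambda\le\sqrt n$, then $\sqrt n/a\le n/(a\Lambda)$. Otherwise $a\ge L>\sqrt n$, and $\sqrt n/a\le1$.
\item In Step 2, $h>\Lambda/8$, so $H(\mu)/h\le1+2t/h\le1+32n/(a\Lambda)$.
\item In the later steps, $L\ge8h>4\ln n$, so $\Lambda=L$. Inserting $M_b$ gives $H(\mu)/h\le3+2n/(aL)$. The insertion in Step 5 adds at most $4K/s\le1$. Inserting $M_t^P$ adds at most $2t/s\le8L/a\le8$.
\end{itemize}

\noindent\textbf{Consistency.}
Suppose the prediction is accurate. Whenever $\mu=\nu\oplus M_b$, at most $2b$ agents are worse off than in $\nu$. By Lemma~\ref{lem:cover}, their value in $\nu$ is at most $2W_b$. Hence, in that case,
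\begin{equation}\label{eq:keep}
W_b\le3\,\SW(\mu)\qquad\text{and}\qquad\SW(\nu)\le\SW(\mu)+2W_b\le7\,\SW(\mu).
\end{equation}
Fix an optimal matching $\mu^*$. We distinguish cases by the step that returns $\mu$.

\smallskip\noindent\emph{Step 1.}
By Lemma~\ref{lem:envy}(ii), $\mu^*$ has at most $\min\{n,2h\sqrt n\}\le ab$ improving edges. By Lemma~\ref{lem:cover}, they are worth at most $2aW_b$. The other edges are worth at most $\SW(\nu)$. So $\OPT\le(6a+7)\SW(\mu)$ by \eqref{eq:keep}.

\smallskip\noindent\emph{Step 2.}
Lemma~\ref{lem:cover} gives $\OPT\le2aW_t\le6a\,\SW(\mu)$.

\smallskip\noindent\emph{Step 3.}
By Lemma~\ref{lem:formula} and \eqref{eq:keep}, $\OPT\le\SW(\nu)+h\le\SW(\nu)+aW_b\le(7+3a)\SW(\mu)$.

\smallskip\noindent\emph{Step 4.}
By Lemma~\ref{lem:flat}, $P$ contains at least $K$ flat agents, and $\SW(\nu)\ge K/(2n)=h/(2a)$. So $\OPT\le\SW(\nu)+h\le(1+2a)\SW(\nu)$.

\smallskip\noindent\emph{Step 5.}
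Lemmas~\ref{lem:flat}(ii) and~\ref{lem:insert}(i) give $\SW(\mu)\ge K/(6n)=h/(6a)$. We saw above that $H(\mu)\le h+1\le2h$. So $\OPT\le\SW(\mu)+H(\mu)\le(1+12a)\SW(\mu)$.

\smallskip\noindent\emph{Step 6.}
Here $L=a\ge(n/k)^2$, $|P|<2K$, and $\max\{W_b,W_t^P\}\le3\,\SW(\mu)$. Fewer than $4K\le4ab$ edges of $\mu^*$ use an agent in $P$ or an item in $\nu(P)$. By Lemma~\ref{lem:cover}, they are worth at most $5aW_b$. Let $Q$ consist of the other edges of $\mu^*$. If $|P|+t\le k$, then $Q$ is worth at most $2aW_t^P$, and $\OPT\le21a\,\SW(\mu)$.

Suppose instead that $|P|+t>k$. The visible edges of $Q$ are still worth at most $2aW_t^P$, and each invisible edge is worth at most $1/k$. Thus $\OPT\le21a\,\SW(\mu)+n/k$. By \eqref{eq:params} and $n/a\le k/\sqrt a\le k/\sqrt8$, the number of flat agents in $P$ is at least
\[
k-(t-1)-(b-1)\ge k-\frac{9n}{8a}\ge\frac k2.
\]
These agents have total value at least $k/(4n)$ in $\nu$. If $M_t^P$ is inserted, none of them is worse off. If $M_b$ is inserted, \eqref{eq:keep} applies. Either way, $\SW(\mu)\ge k/(28n)$. Therefore $n/k\le ak/n\le28a\,\SW(\mu)$, and $\OPT\le49a\,\SW(\mu)$.
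\end{proof}

For $a\ge(n/k)^2$, this matches Theorem~\ref{thm:full-lower}, so truncated predictions are asymptotically as useful as full ones. We now show that both the threshold and the weaker bound below it are necessary.

\begin{theorem}\label{thm:trunc-lower}
If $1\le\alpha\le(n/k)^2/16$, then a matching mechanism with $k$-truncated predictions and consistency at most $\alpha$ has relative robustness $\Omega\big(\frac n{\alpha(\sqrt\alpha+\log n)}\big)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large and $\alpha\le n^{2/3}$. Take a $(K,s)$-profile with $K=\lfloor n/(4\sqrt\alpha)\rfloor\ge k$ and $s=K+1$. Divide the challengers into pairs, with at most one left over. Each pair has its own item outside $\{x_1,\dots,x_K\}$, which both members rank in position $s$. All predicted values are $1/n$ for owners and $1/s$ for challengers. Let $\mu$ be the output, and suppose it gives $d$ of the items $x_1,\dots,x_K$ to challengers.

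We choose true values for which the prediction is accurate. Owners have uniform values, and challengers have value $1/s$ for each of $x_1,\dots,x_K$. In each pair, pick a member who does not get the pair's item in $\mu$, and put her remaining value $1/s$ on that item. Every other challenger spreads her remaining value evenly over her last $n-K$ items.

Then $\OPT\ge\lfloor(n-K)/2\rfloor/s\ge n/(4s)$, whereas $\SW(\mu)\le K/n+d/s+1/s$. Since $Ks\le2K^2\le n^2/(8\alpha)$, consistency requires
\[
d\ge\frac n{4\alpha}-\frac{Ks}n-1\ge\frac n{8\alpha}-1.
\]
As $n/s\le4\sqrt\alpha$, Lemma~\ref{lem:owners} completes the proof.
\end{proof}

This completes the first table of the introduction. Its upper bounds for $\alpha\ge50$ come from Theorem~\ref{thm:upper} with $a=\min\{\alpha/50,n\}$. For full predictions and $2\le\alpha\le50$, use Theorem~\ref{thm:eps-upper} with $\varepsilon=1$. The second table is the following corollary.

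\begin{corollary}
Let $F=\max\{\sqrt n,\ n/k,\ \min\{n^{2/3},(n/k)^2\}\}$. With $k$-truncated predictions, consistency $50F$ and relative robustness $205$ are simultaneously achievable. For every constant $\rho$, a deterministic mechanism with relative robustness at most $\rho$ has consistency $\Omega(F)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $a=F$. If $a\ge(n/k)^2$, then $aL=a^2\ge n$. Otherwise $a\ge n^{2/3}$, and $aL=a^{3/2}\ge n$.

Conversely, let the consistency be $\alpha$. Then $\alpha=\Omega(n/k)$ by \citep[Theorem 4.7]{FKV25}, which holds for every deterministic mechanism with $k$-truncated predictions. Theorem~\ref{thm:full-lower} gives $\alpha=\Omega(\sqrt n)$. Finally, either $\alpha>(n/k)^2/16$, or Theorem~\ref{thm:trunc-lower} gives $\alpha=\Omega(n^{2/3})$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Measuring robustness on each profile leaves the deterministic voting tradeoff intact, but exposes a polynomial cost of using predictions in matching. Two questions remain: how $R(\alpha,k)$ behaves inside the constant-factor window around $(n/k)^2$, and whether a baseline with distortion $O(D(\succ))$ can be found in polynomial time.

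We close with randomized mechanisms, for which welfare is taken in expectation. As observed in \citep{FKV25}, mixing the predicted optimum with an ordinal mechanism loses only a factor of $2$ on each side. A truncated prediction does not identify the optimum, so this leaves the best consistency undetermined. We find it by adapting the $\Theta(\sqrt n)$ analysis of ordinal randomized matching in \citep{FFZ14}.

\begin{theorem}
With $k$-truncated predictions, every randomized matching mechanism has consistency $\Omega(\sqrt{n/k})$. There is one with consistency at most $4\sqrt{n/k}$ whose distortion on every ordinal profile is at most $4$ times that of the best lottery for the profile.
\end{theorem}

\begin{proof}
For the lower bound, assume $k\le n/16$ and let $g=\lceil\sqrt{n/k}\rceil$. All agents rank the same $k$ items first and value each at $1/(k+1)$, as predicted. Form $\lfloor n/g\rfloor$ disjoint groups of $g$ agents, each group with its own item in position $k+1$. In each group, a uniformly random member puts her remaining value on that item. All other agents spread theirs evenly over their last $n-k$ items. In every realization, $\OPT\ge\lfloor n/g\rfloor/(k+1)\ge\frac18\sqrt{n/k}$. The input of the mechanism does not depend on the random members, so its expected welfare is at most
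\[
\frac k{k+1}+\frac1{k+1}+\frac n{g^2(k+1)}\le2.
\]
This bound therefore holds for some realization.

For the upper bound, use each of the following with probability $1/4$: the best lottery for $\succ$; a completion of a heaviest matching of visible edges; a uniformly random matching; and random serial dictatorship, in which agents pick their favorite remaining item in uniformly random order. The first component gives the guarantee on every profile.

Suppose the prediction is accurate. Write $\OPT=V+Z$, where $V$ and $Z$ are the values of the visible and invisible edges of an optimal matching. The second component has welfare at least $V$, and the third has expected welfare $1$. After $j$ picks in the fourth, at most $2j$ invisible optimal edges have lost an endpoint, and each is worth at most $1/k$. The next pick thus has expected value at least $(Z-2j/k)/n$. Summing over the integers $0\le j\le kZ/2$, where $kZ\le n$, gives at least $kZ^2/(4n)$. The expected welfare of the mixture is at least
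\[
\frac14\Big(V+1+\frac{kZ^2}{4n}\Big)\ge\frac14\Big(V+Z\sqrt{k/n}\Big)\ge\frac{\OPT}{4\sqrt{n/k}}.\qedhere
\]
\end{proof}

\end{document}
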